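# Inverse entailment from a prior: U-learnability of flat programs with nearly independent clauses

Claude

*Autonomous unpublished manuscript*

**Abstract** Muggleton's paper on Progol proposes U-learnability, in which the target is drawn from a prior, as a setting for learnability results. We prove such results for flat programs (DNF formulae). These consist of $s$ clauses whose bodies are conjunctions over $n$ background tests and their negations. The learner sees random examples and can sample the prior. The instance distribution is unknown and is fixed before the target is drawn. The prior is arbitrary, and enters the bounds only through a number $D$ which measures how much one clause depends on the others. For independent clauses $D=1$.

Firstly, if the instance distribution is any distribution perturbed by independent bit flips at a fixed rate, then expected error $\epsilon$ is reached in time polynomial in $n,s,D$ and $1/\epsilon$. Secondly, with no assumption on the instance distribution, programs with at most $k$ literals per body are learned in time $(nsD/\epsilon)^{O(\sqrt k)}$. Thirdly, under the distributional assumptions of the first result, the background part of every influential clause can be listed in polynomial time, even in propositional programs with recursion and invented predicates.

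**Keywords:** Inductive logic programming, inverse entailment, U-learnability, most-specific clause, DNF, average-case learning.

## 1 Introduction

Progol [19] builds a most-specific clause from one example and then searches among its generalisations. With $n$ candidate literals and bodies of length $k$, this search may visit about $n^k$ clauses. The cost arises because a single example does not show which of its literals matter.

Muggleton [19, Section 13] notes the lack of learnability results for Progol and points to U-learnability [20]. In that model a teacher fixes a prior $F$ over programs and a distribution $G$ over instances, and only then draws the target. The underlying question is which priors make efficient induction possible. A prior concentrated on few programs allows enumeration. However, natural priors over large programs are spread over exponentially many targets, and even a single clause may have superpolynomially many likely values.

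We show that for flat programs concentration is unnecessary. It is enough that no clause is much more predictable from the other clauses than it is alone. Let $\log_2D$ be the largest number of bits saved on one clause by knowing the rest (Definition 2). A learner which can sample $F$, but does not know $G$, achieves the following.

1. **Smooth distributions.** For every prior and every $G$ perturbed by bit flips at a fixed rate, flat programs are learnable in time polynomial in $n,s,D,1/\epsilon$ (Theorem 17). The degree of the polynomial depends on the rate.
2. **Arbitrary distributions.** For every prior and every $G$, flat programs with bodies of length at most $k$ are learnable in time $(nsD/\epsilon)^{O(\sqrt k)}$ (Theorem 20).
3. **Recursive programs.** Under perturbation at a fixed rate, the background parts of the influential clauses of a propositional definite program can be listed in time polynomial in its size, $D$ and $1/\epsilon$ (Theorem 21).

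To our knowledge the first result is new even when $G$ is uniform and the clauses are independent. For statistical-query methods, polynomial dependence on $D$ is unavoidable (Remark 19).

Our learner is a new algorithm, and the theorems are not about Progol itself. It replaces Progol's single example by a signed weighting of all the examples. The weights are chosen so that all clauses of the target but one cancel, and the most-specific clause of what remains is then read off directly.

Section 2 fixes the setting and Section 3 reviews earlier approaches. Sections 4 to 6 develop the weights, the most-specific clauses and the cover. Sections 7 to 9 prove the three results. Appendix A states the standard facts used, and Appendix B collects the algorithms.

## 2 Logical and statistical setting

Background knowledge supplies $n$ Boolean tests, so an instance is a point $x\in\{0,1\}^n$. A *literal* $\ell$ is one of the $2n$ functions $x_i$ and $1-x_i$. Its complement is $\bar\ell=1-\ell$. A *body* is a sequence of distinct literals, identified with their product. The order matters only when prefixes or blocks are taken.

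**Definition 1 Flat program.** A flat program is a tuple $T=(C_1,\dots,C_s)$ of bodies, read as the clauses $target\leftarrow C_j$. It computes $T(x)=\max_jC_j(x)$. We write $T_{-j}$ for the program without its $j$th clause.

Non-recursive determinate programs for one predicate, with constant depth and arity, reduce to this form with polynomially many tests [7].

**Definition 2 Dependence.** Let $F$ be a prior on flat programs with $s$ clauses. Let $F_j$ and $F_{-j}$ be the distributions of $C_j$ and $T_{-j}$. The prior has dependence at most $D$ if, for all $j,C,R$,
$$\Pr[C_j=C,\ T_{-j}=R]\le D\,F_j(C)\,F_{-j}(R).\tag{1}$$

**Example 3 Priors of small dependence.** If the clauses are drawn independently, from any $s$ distributions whatever, then $D=1$. Each may come from its own stochastic grammar, with arbitrary correlation between the literals of a clause.

More generally, suppose that $C_j$ is independent of the other clauses given a variable $z_j$, such as a clause template, each of whose values has probability at least $1/D$. Then
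$$\Pr[C\mid R]\le\sum_z\Pr[C\mid z]\le D\,F_j(C).$$
The joint distribution of $z_1,\dots,z_s$ is unrestricted.

**Definition 4 Smooth distribution.** Let $0<\rho\le1/2$. The distribution $G$ is $\rho$-smooth if it is a mixture of product distributions, in each of which every literal has probability at least $\rho$.

Drawing an instance from any distribution and flipping each bit independently with probability $\rho$ gives a $\rho$-smooth distribution. Labels are assigned after the flips. We write $G(u)$ for the expectation of a function $u$ under $G$.

**Definition 5 Learning from a prior.** The teacher fixes $F$ and $G$ and draws $T$ from $F$. The learner receives the numerical parameters, a sampler for $F$, and independent examples $(x,T(x))$ with $x$ drawn from $G$. It returns a hypothesis $H$. Its *error* is the expectation of $G(H\ne T)$ over the target, the examples and its own random choices.

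This is the setting of [19, Appendix B], with two changes. Time is also measured against the size of the target, and $H$ may misclassify some training examples. By Markov's inequality, error $\epsilon\delta$ gives accuracy $\epsilon$ with confidence $1-\delta$. All hypotheses below can be evaluated within the stated learning time.

## 3 Earlier approaches

### 3.1 Worst-case targets

Enumeration learns bodies of length $k$ in time $n^{O(k)}$ [22]. Under the uniform distribution it learns all flat programs in time $n^{O(\log(s/\epsilon))}$ [24]. Polynomial threshold representations [16] do better for long bodies, but give no gain when $k$ is of order $\log s$.

Under cryptographic assumptions there is no polynomial-time learner for worst-case targets, even for certain product distributions [6] or for short bodies [23].

### 3.2 Random targets

Jackson and Servedio [13], Jackson, Lee, Servedio and Wan [12] and Sellie [21] learn random DNF formulae in polynomial time. This is the work closest to ours. Sellie's algorithm identifies the formula exactly, whereas ours approximates it. These results have two restrictions.

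1. **The prior.** Terms are chosen uniformly among those of a prescribed length.
2. **The instances.** Examples are drawn from the uniform distribution.

Theorem 17 replaces the first restriction by (1) and the second by smoothness. The lower bounds for random formulae in [1] do not conflict with this, since their instance distribution depends on the target.

For sparse linear regression, Chandrasekaran, Meka and Stavropoulos [5] combine a random support with a worst-case design. Their quantifiers are in the same order as ours.

### 3.3 Random distributions

Kalai, Samorodnitsky and Teng [14] and Feldman [8] learn worst-case DNF under product distributions whose parameters have been randomly perturbed. Chandrasekaran and Klivans [4] treat juntas under perturbed Markov random fields. In those results the distribution itself is random. Definition 4 instead covers each fixed distribution in a large class, including the uniform one.

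## 4 Weighting the examples

**Example 6 Cancellation under the uniform distribution.** Let $G$ be uniform and let $A$ consist of some literals of $C_j$. Put $\psi=\prod_{\ell\in A}(2\ell-1)$, which equals 1 wherever $C_j$ holds. For every literal $\ell$,
$$G(\psi\bar\ell T)=G(\psi\bar\ell T_{-j})+G\big(\bar\ell C_j(1-T_{-j})\big).$$
By Parseval's identity, few sets $A$ give the first term a large mean square over the prior. The second term is the mass of the instances which need $C_j$ and falsify $\ell$. Thus a suitable $A$ lets us examine one clause on its own.

When $G$ is unknown, the weight $\psi$ has to be computed. We fix an accuracy $\eta\le1/2$, positive integers $r$ and $b$, and a rational $M\ge1$. Their values are chosen later. We take $D$ and $1/\eta$ to be integers and put
$$L=\frac{sD}{\eta},\qquad \tau=\frac{\eta}{14nsbL},\qquad \lambda=\frac{\eta\tau^2}{4ns^2bD},\qquad N=\left\lceil (M/\lambda)^2\right\rceil .\tag{2}$$

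The learner makes three independent sets of draws.

1. The *sample* consists of $m$ examples. We write $\hat E$ for the average over its instances, and $\langle u,v\rangle=\hat E[uv]$.
2. The *probes* $\varphi_1,\dots,\varphi_N$ are independent functions of the form $\ell\,T'_{-j}$. Here $T'$ is drawn from $F$, and $j$ and $\ell$ are uniform.
3. The *trial programs* are $L$ further draws from $F$.

The sample instances, the probes and the trial programs are independent of $T$. For $a\in\mathbb R^N$ put
$$h_a=\frac1N\sum_ia_i\varphi_i,\qquad \|a\|^2=\frac1N\sum_ia_i^2 .$$

**Definition 7 Fit and weight.** For a body $A$, let $a$ be the unique minimiser of
$$J(a)=\hat E\big[A\,(1-h_a)_+^2\big]+M\,\hat E\big[(1-A)\,h_a^2\big]+\lambda\|a\|^2,$$
where $z_+=\max(z,0)$. The *fit* of $A$ is $h_A=h_a$. The *weight* of $A$ is
$$\psi_A=A\,(1-h_A)_+-M(1-A)\,h_A .$$

With one slack variable per example this is a convex quadratic program, so it can be solved exactly in polynomial time (Appendix A). It does not use the labels.

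**Lemma 8 Properties of fit and weight.** *For every body $A$:*

1. *$\|a\|^2\le1/\lambda$, $|h_A|\le\lambda^{-1/2}$ everywhere, and $\hat E[(1-A)h_A^2]\le1/M$;*
2. *$\hat E[\psi_A^2]\le M$ and $\frac1N\sum_i\langle\psi_A,\varphi_i\rangle^2\le\lambda$.*

**Proof.** We have $J(a)\le J(0)\le1$. Also $|h_a|\le\|a\|$ by Cauchy–Schwarz. This gives (1), and also $\hat E[\psi_A^2]\le MJ(a)\le M$.

The function $J$ is differentiable. Setting $\partial J/\partial a_i=0$ gives $\langle\psi_A,\varphi_i\rangle=\lambda a_i$. The mean square of these numbers is $\lambda^2\|a\|^2\le\lambda$. $\Box$

At each point of $A$, either the weight is substantial or the fit is. The next definition records this. Let $\tilde h_A$ be obtained from $h_A$ by rounding each $a_i$ to a nearest multiple of $1/3$. Then $|\tilde h_A-h_A|\le1/6$.

**Definition 9 Open and closed bodies.** The *hidden part* of $A$ is $A^\flat=A\cdot[\tilde h_A>1/2]$. The body $A$ is *open* if $\hat E[A^\flat]\le\tau$, and *closed* otherwise. Its *exposed part* $A^\circ$ is $A$ if $A$ is open, and $A-A^\flat$ if $A$ is closed.

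**Lemma 10 Weight or fit.** *On $A^\flat$ we have $h_A>1/3$. On $A$ we have $\psi_A\ge0$. If $0\le u\le A^\circ$ then*
$$\hat E[u]\le3\langle\psi_A,u\rangle+\tau .$$

**Proof.** The first two claims follow from the definitions. On $A-A^\flat$ we have $h_A\le2/3$, so $\psi_A\ge1/3$. Hence $\hat E[u]\le3\langle\psi_A,u\rangle+\hat E[uA^\flat]$. The last term is at most $\tau$ if $A$ is open, and zero if $A$ is closed. $\Box$

## 5 Most-specific clauses

### 5.1 Refinement

The learner searches from general to specific, and stops refining a body once it is open.

**Definition 11 Search set and keys.** The search set $K$ is the least family of sets of literals with two properties.

1. It contains the empty set.
2. If $A\in K$ is closed and $|A|<r$, then $A\cup\{\ell\}\in K$ for every literal $\ell$.

Given a body $C$, divide its first $rb$ positions into $b$ consecutive blocks of length $r$. Blocks may be short or empty if $C$ ends early. The *key* of a block is its shortest open prefix, or the whole block if no prefix is open. The keys of $C$ are those of its $b$ blocks.

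All proper prefixes of a key are closed, so every key lies in $K$. Every key $A$ of $C$ satisfies $C\le A$. A closed key is a whole block.

Call a key $A$ of $C_j$ *quiet* if $|\langle\psi_A,\ell T_{-j}\rangle|\le\tau$ for all literals $\ell$.

**Lemma 12 Cancellation.** *With probability at least $1-\eta$, every key of every clause of $T$ is quiet.*

**Proof.** Let $\varphi$ be a fresh probe, and put
$$\Delta(x,y)=\mathbb E_\varphi[\varphi(x)\varphi(y)]-\frac1N\sum_i\varphi_i(x)\varphi_i(y),\qquad \xi=\big(\hat E_x\hat E_y\,\Delta(x,y)^2\big)^{1/2}.$$
Each $\Delta(x,y)$ has mean square at most $1/N$. Hence $\mathbb E\xi\le N^{-1/2}\le\lambda/M$.

Now fix the sample instances and the probes. By Lemma 8 and Cauchy–Schwarz, every body $A$ satisfies
$$\mathbb E_\varphi\langle\psi_A,\varphi\rangle^2\le\lambda+\hat E_x\hat E_y[\psi_A(x)\psi_A(y)\Delta(x,y)]\le\lambda+M\xi .$$
A probe uses each pair $(j,\ell)$ with probability $1/(2ns)$. So for fixed $A$ and $j$, Markov's inequality gives
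$$\Pr_{R\sim F_{-j}}\big[\exists\ell:\ |\langle\psi_A,\ell R\rangle|>\tau\big]\le\frac{2ns(\lambda+M\xi)}{\tau^2}.$$

The key of a given block of $C_j$ is now a function of $C_j$ alone. By (1), the probability that it is not quiet is at most $D$ times the last bound. Summing over the $sb$ blocks and averaging over $\xi$ gives $4ns^2bD\lambda/\tau^2=\eta$. $\Box$

### 5.2 Reading off a clause

The *most-specific body* for $A$ is
$$\bot_A=\{\ell:\ \langle\psi_A,\bar\ell\,T\rangle\le\tau\}.\tag{3}$$
It is computed from the labelled sample. Put $g_j=T-T_{-j}$, so that
$$0\le g_j\le C_j.\tag{4}$$

**Lemma 13 Correctness of $\bot_A$.** *Let $A$ be a quiet key of $C_j$. Then*

1. *every literal of $C_j$ belongs to $\bot_A$, and*
2. *$\hat E[\bar\ell\,A^\circ g_j]\le7\tau$ for every $\ell\in\bot_A$.*

**Proof.** For every literal $\ell$, quietness gives
$$|\langle\psi_A,\bar\ell T\rangle-\langle\psi_A,\bar\ell g_j\rangle|\le\tau .$$
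If $\ell$ occurs in $C_j$ then $\bar\ell g_j=0$ by (4). This proves the first claim.

If $\ell\in\bot_A$ then $\langle\psi_A,\bar\ell g_j\rangle\le2\tau$. Since $g_j\le A$ and $\psi_A\ge0$ on $A$, also $\langle\psi_A,\bar\ell A^\circ g_j\rangle\le2\tau$. Lemma 10 gives the second claim. $\Box$

Thus $C_j$ subsumes $\bot_A$, and each additional literal excludes few of the exposed instances which need $C_j$.

## 6 The cover set

Lemma 13 says nothing about instances covered by several clauses. The trial programs deal with these. If a piece of a true clause is redundant, then pieces of freshly drawn clauses have a comparable chance of being redundant too. This exchange of a true clause for a fresh one is modelled on the Mecke formula for Poisson processes [18].

The construction has two versions. In the *clausal* version only open keys are *admitted*. In the *general* version all keys are admitted. A *patch* of a body $C$ is a function $\ell\,C\,A^\circ$, where $\ell$ is a literal and $A$ is an admitted key of $C$.

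The *cover* $H_1$ is the disjunction of

1. those bodies $A$ and $\bot_A$, for $A\in K$, which cover no negative example, and
2. those patches $P$ of clauses of trial programs for which $\hat E[P(1-T)]\le7\tau$.

In the clausal version $H_1$ is a flat program. Call an instance $x$ *exposed* if $C_j(x)A^\circ(x)=1$ for some $j$ and some admitted key $A$ of $C_j$.

**Lemma 14 Correctness of the cover.** *In either version $\hat E[H_1(1-T)]\le\eta$. The probability that a uniformly chosen sample instance is exposed but not covered by $H_1$ is at most $2\eta$.*

**Proof.** Only patches can cover negative examples. There are at most $2nsbL$ of them, and $2nsbL\cdot7\tau=\eta$.

For the second claim, fix the sample instances, the probes and the chosen instance $x$. For a program $R$, let $Z(R)$ be the set of bodies having a patch $P$ with
$$P(x)=1\quad\text{and}\quad\hat E[P(1-R)]\le7\tau .$$

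Suppose that all keys of $T$ are quiet, that $x$ is exposed through $C_j$ and $A$, and that $H_1(x)=0$. By Lemma 13, $\bot_A\le C_j\le T$ as functions, so $\bot_A$ is part of $H_1$. Hence some $\ell\in\bot_A$ is false at $x$.

The patch $P=\bar\ell C_jA^\circ$ is then true at $x$. Also $P(1-T_{-j})=\bar\ell A^\circ g_j$. Lemma 13 therefore gives $C_j\in Z(T_{-j})$.

On the other hand, no trial program has its $j$th clause in $Z(T_{-j})$. Otherwise, as $1-T\le1-T_{-j}$, the corresponding patch would belong to $H_1$ and cover $x$.

Put $p_R=F_j(Z(R))$. By (1), these two events occur together with probability at most
$$D\sum_RF_{-j}(R)\,p_R(1-p_R)^L\le D/L .$$
The sum over $j$ is at most $\eta$. Lemma 12 contributes a further $\eta$. $\Box$

The algorithms in Appendix B give up if $|K|$ exceeds a preset bound $K_{\max}$. Algorithm 23 also runs a perceptron for a preset number $t$ of rounds. For Algorithm 22 take $t=0$. The passage from the sample to $G$ is the usual Occam argument [3].

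**Lemma 15 Sample size.** *There is a polynomial in $n,s,b,L,N,K_{\max},t$ such that, whenever $m$ is at least this polynomial, the error of either algorithm is at most its expected error on the sample plus $2\eta$.*

**Proof.** Given the probes, a hypothesis is specified by

- at most $2K_{\max}$ bodies,
- at most $2nsbL$ patches, and
- at most $t$ labelled instances on which the perceptron was updated.

A patch is specified by a body and at most one rounded coefficient vector. The entries of this vector are multiples of $1/3$ of size at most $N+1$, because $|a_i|\le\sqrt{N/\lambda}\le N$.

So a number $\Lambda$ of bits suffices which is polynomial in the listed quantities and does not depend on $m$. Fix $T$ and the probes, and let $m\ge(\Lambda+\ln(2/\eta))/\eta^2$. By Hoeffding's inequality, with probability at least $1-\eta$ all $2^\Lambda$ hypotheses have true and sample errors within $\eta$. Finally $1/\eta\le L$. $\Box$

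## 7 Smooth distributions

### 7.1 Cardinality of the search set

A closed body carries a function which is concentrated on it and is built from the probes with small coefficients. Under a smooth distribution few bodies can do so. The proof uses the orthonormal basis for product distributions, as in [10].

**Lemma 16 Number of closed bodies.** *Let $G$ be $\rho$-smooth. Suppose that $M\ge72\rho^{-r}/\tau$ and $m\ge(M/\lambda)^2\ln(2\cdot4^nN^2/\eta)$. With probability at least $1-\eta$, the number of closed sets of at most $r$ literals is at most*
$$\Gamma=\frac{324\,(2/\rho)^r}{(\lambda\tau)^2}.$$
*In that case $|K|\le1+2n\Gamma$.*

**Proof.** There are $4^n$ sets of literals. By Hoeffding's inequality, with probability at least $1-\eta$,
$$|\hat E[A\varphi_i\varphi_{i'}]-G(A\varphi_i\varphi_{i'})|\le\lambda/M$$
for all $i,i'$ and all bodies $A$, including the empty one. Assume this event.

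If $\|a\|^2\le1/\lambda$, then $\hat E[Ah_a^2]$ and $G(Ah_a^2)$ differ by at most $1/M$. With $1-A$ in place of $A$ they differ by at most $2/M$. So by Lemmas 8 and 10, every closed $A$ satisfies
$$G(Ah_A^2)\ge\frac\tau9-\frac1M,\qquad G\big((1-A)h_A^2\big)\le\frac3M.\tag{5}$$

A contradictory body is open. We therefore consider only sets $A$ of at most $r$ literals on distinct variables. Write $G$ as a mixture of product distributions $\pi$, and define
$$\chi^\pi_A=\prod_{\ell\in A}\frac{\ell-\pi(\ell)}{\sqrt{\pi(\ell)(1-\pi(\ell))}},\qquad c_A(u)=\mathbb E_\pi\big[\pi(u\chi^\pi_A)\big].$$
Each factor has absolute value at most $\rho^{-1/2}$, and is at least $\rho^{1/2}$ where its literal is true. For closed $A$, (5) therefore gives
$$c_A(h_A^2)\ge\rho^{r/2}\Big(\frac\tau9-\frac1M\Big)-\rho^{-r/2}\frac3M\ge\rho^{r/2}\frac{\tau}{18}.\tag{6}$$

For fixed $\pi$, functions $\chi_A^\pi$ on different sets of variables are orthonormal. Each set of variables supports at most $2^r$ of our sets $A$. Bessel's and Jensen's inequalities give
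$$\sum_Ac_A(u)^2\le2^r\qquad\text{whenever }0\le u\le1.\tag{7}$$

Expanding $h_A^2$ and applying Cauchy–Schwarz with $\|a\|^2\le1/\lambda$ gives
$$c_A(h_A^2)^2\le\frac1{\lambda^2N^2}\sum_{i,i'}c_A(\varphi_i\varphi_{i'})^2 .$$
Sum this over the closed $A$. By (7) the total is at most $2^r/\lambda^2$. By (6) each term is at least $\rho^r\tau^2/324$. This gives the bound $\Gamma$.

Every non-empty member of $K$ extends a closed set by one literal, which gives the bound on $|K|$. $\Box$

### 7.2 Correctness and time complexity

**Theorem 17 Learning under smooth distributions.** *Let $F$ be any prior on flat programs with $s$ clauses and dependence at most $D$. Let $G$ be any $\rho$-smooth distribution. Algorithm 22 returns a flat program with error at most $\epsilon$ in time*

1. *$(nsD/\epsilon)^{O(1)}\rho^{-O(k)}$, if all bodies have at most $k$ literals;*
2. *$(nsD/\epsilon)^{O(\rho^{-1}\log(1/\rho))}$, with no bound on the length of bodies.*

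*In particular, for fixed $\rho$ the time is polynomial in $n,s,D$ and $1/\epsilon$.*

**Proof.** Use the clausal version with
$$\eta=1/\lceil7/\epsilon\rceil,\qquad b=1,\qquad M=\lceil72\rho^{-r}/\tau\rceil,\qquad K_{\max}=1+2n\Gamma .$$
Take $m$ as required by Lemmas 15 and 16. By (2), $L$, $1/\tau$ and $1/\lambda$ are polynomial in $nsD/\epsilon$ and do not depend on $r$. So the time is $(nsD/\epsilon)^{O(1)}\rho^{-O(r)}$.

Call a clause *stuck* if it has more than $r$ literals and its key is closed. Let $x$ be covered by a clause $C_j$ which is not stuck. If the key of $C_j$ is open, then $x$ is exposed. If the key is closed, then it equals $C_j$. In that case $C_j\in K$, and $C_j$ is part of $H_1$.

The expected error on the sample is therefore at most the sum of

- $\eta$ for failure of the bound in Lemma 16,
- $3\eta$ from Lemma 14, and
- the probability $\sigma$ that the bound in Lemma 16 holds and a random sample instance is covered by a stuck clause.

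By Lemma 15 the error is at most $6\eta+\sigma$.

For the first bound take $r=k$, so that $\sigma=0$. For the second take $r=\lceil\rho^{-1}\ln(s/\eta)\rceil$. A body with more than $r$ literals has probability at most $(1-\rho)^r$ under $G$. Hence $\sigma\le s(1-\rho)^r\le\eta$. $\Box$

The prior in [19, Section 3.3] charges the same number of bits for every symbol. For priors of this kind the rate of perturbation may tend to zero.

**Corollary 18 Vanishing perturbation.** *Fix $c>0$ and $0<\gamma<1$. Let the $s\le n^c$ bodies be independent, each a uniformly random sequence of literals on distinct variables with any prescribed length. Under every $\rho$-smooth distribution with $\rho\ge n^{\gamma-1}$, error $n^{-c}$ is reached in time polynomial in $n$.*

**Proof.** Here $D=1$. The first $r$ literals of a longer body form a given set with probability at most $1/(2^r\binom nr)\le(r/2n)^r$. The closed sets are independent of $T$. So in the proof above
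$$\sigma\le s\Gamma\Big(\frac r{2n}\Big)^r\le\frac{324\,s}{(\lambda\tau)^2}\,(rn^{-\gamma})^r .$$
The first factor is bounded by a power of $n$ which does not depend on $r$. A sufficiently large constant $r$ therefore gives $\sigma\le\eta$ for all large $n$. Also $\rho^{-r}\le n^r$. The finitely many remaining $n$ are covered by Theorem 17. $\Box$

**Remark 19 The role of $D$.** Choose a set $S$ of $k\ge2$ variables uniformly. Let the clauses list the $2^{k-1}$ odd assignments to $S$ in a fixed order. This prior has $D=\binom nk$. Let $G$ be uniform.

The argument of Blum et al. [2] applies to any learner making $q$ statistical queries of tolerance $\theta$. Answer each query as though the labels were fair coins. By Parseval's identity, the answers are valid for all but $q/\theta^2$ targets. The resulting hypothesis is within $1/4$ of at most four targets. So error below $1/8$ requires $q/\theta^2\ge D/2-4$. Taking $k=\lfloor\log_2n\rfloor$ shows that such learners need $D^{\Omega(1)}$ resources even when $s\le n$.

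## 8 Arbitrary distributions

Smoothness excludes background tests which are logically tied to one another. Without it there may be many closed bodies. However, their fits can then be used directly, since the product of the squared fits of its blocks approximates a clause from one side. For one-sided approximation in learning see [15].

**Theorem 20 Learning under every distribution.** *Let $F$ be any prior on flat programs with $s$ clauses, at most $k$ literals per body, and dependence at most $D$. For every distribution $G$, Algorithm 23 has error at most $\epsilon$ and runs in time $(nsD/\epsilon)^{O(\sqrt k)}$. Its hypothesis need not be a flat program.*

**Proof.** Use the general version with $\eta=1/\lceil17/\epsilon\rceil$ and $r=b=\lceil\sqrt k\rceil$. Put
$$K_{\max}=(2n+1)^r,\qquad M=\frac{sb(9/\lambda)^b}{\eta},\qquad U=1+4s^2(9/\lambda)^{2b},\qquad t=\lceil U/\eta\rceil .$$
The bound $K_{\max}$ is never exceeded. With $m$ as in Lemma 15, all parameters are $(nsD/\epsilon)^{O(\sqrt k)}$.

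*A separating function.* Let $I$ be the set of $j$ for which all keys $A_{j1},\dots,A_{jb}$ of $C_j$ are closed. For such $j$ the keys are the blocks, and their product is $C_j$. Put
$$Q=\sum_{j\in I}\ \prod_{\beta=1}^b(3h_{A_{j\beta}})^2\ \ge0 .$$

Suppose that $C_j(x)=1$ and $x$ is not exposed. Then every key of $C_j$ is closed and has $x$ in its hidden part. Hence $Q(x)\ge1$ by Lemma 10.

Suppose instead that $T(x)=0$. Then every $j\in I$ has a block which is false at $x$. Bound the other $b-1$ squared fits by $1/\lambda$ and use Lemma 8. This gives
$$\hat E[Q(1-T)]\le sb\,9^b\lambda^{-(b-1)}/M\le\eta.\tag{8}$$

*Linear form.* Let $v(x)=N^{-1/2}(\varphi_1(x),\dots,\varphi_N(x))$ and $\Phi(x)=(1,v(x)^{\otimes2b})$. In the Euclidean norm $|\Phi(x)|^2\le2$. The inner products
$$\Phi(x)\cdot\Phi(x')=1+(v(x)\cdot v(x'))^{2b}$$
can be computed without forming $\Phi$.

Each fit is the inner product of $v$ with a vector of length at most $\lambda^{-1/2}$. Hence $2Q-1=u\cdot\Phi$ for some $u$ with $|u|^2\le U$.

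*The perceptron.* Put $y=2T-1$ and define the loss
$$d=(1-H_1)\,(1-y\,u\cdot\Phi)_+ .$$
On negative instances $d\le2Q$. On positive instances $d\le2$, and $d=0$ unless the instance is exposed and missed by $H_1$. By (8) and Lemma 14, the expectation of $\hat E[d]$ is at most $6\eta$.

We now use the standard perceptron argument (compare [9]). Suppose that the $t$ rounds contain $\nu$ updates and have total loss $d_{\rm tot}$. The final vector $w$ satisfies $|w|^2\le2\nu$ and $w\cdot u\ge\nu-d_{\rm tot}$. Thus
$$\nu-d_{\rm tot}\le\sqrt{2\nu U}\le\nu/2+U .$$
It follows that $\mathbb E\nu/t\le12\eta+2U/t\le14\eta$.

Every misclassified instance outside $H_1$ causes an update when it is drawn. So the vector held at the start of a random round has expected sample error at most $14\eta$ outside $H_1$. Lemma 14 adds $\eta$ inside $H_1$, and Lemma 15 adds $2\eta$. The total is $17\eta\le\epsilon$. $\Box$

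## 9 Recursion and invented predicates

Consider a propositional definite program with $s$ clauses of the form
$$p\leftarrow C_j,\,q_1,\dots,q_l .$$
The *guard* $C_j$ is a body over the background literals. The atoms $p,q_1,\dots,q_l$ are the target or invented predicates, and recursion is allowed. Let $T(x)=1$ if the target is derivable on the instance $x$. Define dependence by (1), with $C_j$ the guard and $T_{-j}$ the other clauses.

If one-way functions exist, such programs cannot be learned in polynomial time, even with independent clauses and uniform $G$. Fixed clauses can evaluate a pseudorandom function [11], using two predicates per gate, while independent random facts spell out its key. This is the standard obstacle noted in [22]. Nevertheless the guards can still be found.

**Theorem 21 Listing the guards.** *Fix $\rho$. Let $F$ be a prior of dependence at most $D$ on such programs, and let $G$ be $\rho$-smooth. In time polynomial in $n$, the maximum program size, $D$ and $1/\epsilon$, a learner can output a list of bodies with the following property. With probability at least $1-\epsilon$ it contains, up to the order of literals, every guard $C_j$ for which $G(T\ne T_{-j})\ge\epsilon$.*

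**Proof.** Deleting a clause can only remove consequences, and it removes none where the guard is false. So (4) holds. Lemmas 12, 13 and 16 use no other property of flat programs.

Take $\eta=1/\lceil6/\epsilon\rceil$, $b=1$ and $r=\lceil\rho^{-1}\ln(2/\epsilon)\rceil$. Take $M$ and $K_{\max}$ as in Theorem 17. List all members of $K$. Also list all subsets of each $\bot_A$, for $A\in K$, which has at most $r$ literals. Since $\rho$ is fixed, $2^r$ and $\rho^{-r}$ are polynomial in $1/\epsilon$.

For polynomially large $m$, each of the following has probability at least $1-\eta$.

- The bound of Lemma 16 holds.
- All keys of the guards of $T$ are quiet.
- The sample averages of all bodies, and of $g_1,\dots,g_s$, are within $\eta$ of their expectations.

Assume all three, and suppose that $G(g_j)\ge\epsilon$. By smoothness, any body of probability at least $\epsilon/2$ has at most $r$ literals. By (4) this applies to $C_j$.

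Let $A$ be the key of $C_j$. If $A$ is closed, then $C_j=A\in K$. If $A$ is open, then Lemma 13 shows that $\bot_A$ contains the literals of $C_j$ and that
$$\hat E[g_j(1-\bot_A)]\le2n\cdot7\tau\le\eta .$$
Hence $G(\bot_A)\ge\epsilon-3\eta\ge\epsilon/2$. So $\bot_A$ has at most $r$ literals, and $C_j$ is listed. $\Box$

## 10 Conclusion

For flat programs under smooth distributions, the cost of induction from a prior need not be exponential in the description length of the target, or even of one clause. Apart from polynomial factors, it is at most exponential in the number of bits which one clause shares with the rest. The construction keeps the main parts of Progol: a most-specific clause, a general-to-specific search and a cover set. Its new part is the use of the prior to weight the examples.

Three limitations remain. The polynomials have high degree, so the algorithms are not proposed as practical systems. For arbitrary instance distributions we have reduced the exponent from $k$ to $O(\sqrt k)$, but have not decided whether polynomial time is possible. Lastly, the results do not cover general non-determinate first-order clauses, whose literals cannot be tested separately.

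## References

[1] D. Angluin, D. Eisenstat, L. Kontorovich and L. Reyzin. Lower bounds on learning random structures with statistical queries. In *ALT*, 2010.

[2] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

[4] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. Preprint, 2025.

[5] G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

[6] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[7] S. Džeroski, S. Muggleton and S. Russell. PAC-learnability of determinate logic programs. In *COLT*, 1992.

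[8] V. Feldman. Learning DNF expressions from Fourier spectrum. In *COLT*, 2012.

[9] Y. Freund and R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37:277–296, 1999.

[10] M. Furst, J. Jackson and S. Smith. Improved learning of $AC^0$ functions. In *COLT*, 1991.

[11] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *JACM*, 33:792–807, 1986.

[12] J. Jackson, H. Lee, R. Servedio and A. Wan. Learning random monotone DNF. *Discrete Applied Mathematics*, 159:259–271, 2011.

[13] J. Jackson and R. Servedio. On learning random DNF formulas under the uniform distribution. *Theory of Computing*, 2:147–172, 2006.

[14] A. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. In *FOCS*, 2009.

[15] V. Kanade and J. Thaler. Distribution-independent reliable learning. In *COLT*, 2014.

[16] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68:303–318, 2004.

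[17] M. Kozlov, S. Tarasov and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[18] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[19] S. Muggleton. Inverse entailment and Progol. *New Generation Computing*, 13:245–286, 1995.

[20] S. Muggleton and D. Page. A learnability model for universal representations. Technical Report PRG-TR-3-94, Oxford University Computing Laboratory, 1994.

[21] L. Sellie. Exact learning of random DNF over the uniform distribution. In *STOC*, 2009.

[22] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.

[23] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

[24] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. In *COLT*, 1990.

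# Appendixes

## A Standard results

**Hoeffding's inequality.** The average of $m$ independent copies of a $[0,1]$-valued random variable differs from its mean by more than $\theta$ with probability at most $2e^{-2m\theta^2}$.

**Convex quadratic programming** [17]. Suppose that a convex quadratic function with rational coefficients attains its minimum over a polyhedron given by rational linear inequalities. Then an exact rational minimiser can be found in time polynomial in the length of the input. In Definition 7, each term $(1-h_a(x))_+^2$ is replaced by $z_x^2$, with the constraint $z_x\ge1-h_a(x)$.

## B Algorithms

**Algorithm 22 Construction of the cover.**

1. Given $n,s,D,\eta,r,b,M,K_{\max}$ and $m$, compute $L,\tau,\lambda,N$ from (2).
2. Draw the sample, the probes and the trial programs.
3. Build $K$ breadth first, computing the fit and weight of each member. If $|K|$ exceeds $K_{\max}$, return the empty program.
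4. Compute $\bot_A$ from (3) for every $A\in K$.
5. Find the keys of all clauses of the trial programs, and form their patches.
6. Return the cover $H_1$ of Section 6.

**Algorithm 23 Completion for arbitrary distributions.**

1. Obtain $H_1$ from the general version of Algorithm 22. Let $w=0$.
2. Repeat $t$ times: choose a uniformly random example $x$ from the sample and put $y=2T(x)-1$. If $H_1(x)=0$ and $y\,w\cdot\Phi(x)\le0$, replace $w$ by $w+y\Phi(x)$. Store $w$ as the list of its updates.
3. Choose one of the $t$ rounds uniformly, and let $w$ be the vector held at its start.
4. Return $H=H_1\vee[w\cdot\Phi>0]$.
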